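\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}

\title{Exact Nash Equilibria of Scalar Aggregative LQG Games\\ with Delayed Discrete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajabali, Malham\'e and Bolouki studied a scalar LQG game in which each agent observes its own state and delayed samples of the empirical mean. Their equilibrium requires agents to suppress private information, a Markov property of the predictor, and solvability of the mean field Riccati equation. We remove the first two requirements. For independent initial states, the Riccati condition alone gives an explicit exact Nash equilibrium, for every population size and every finite schedule of samples delivered in order. With nondegenerate noise, its play is unique among equilibria of linear growth if there are two agents, if there is no delay, or if individual states are disclosed with each sample. With nondegenerate noise the Riccati condition is also sharp: if the solution escapes inside the horizon, then for every large population some schedule admits no equilibrium. Finally, the earlier strategies, started from the correct prior mean, form an $O(N^{-2})$-Nash equilibrium, and this order cannot be improved in general.
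\end{abstract}

\section{Introduction}
An agent in a large population reacts to aggregate statistics, and these are usually published at intervals and with a lag. Mean Field Game (MFG) theory \citep{hcm,ll} can disregard the lag when noises are independent, because the limiting mean is deterministic. In a finite population the mean is random. Each agent knows something about it that the others do not, and each can move the published figure to which the others will react.

Exact finite-population results for linear--quadratic--Gaussian (LQG) aggregative games are available at the two extremes of information. With continuous observation of all states, \citet{hz} show that the Nash Riccati system has uniformly bounded solutions for all large $N$ if and only if one limiting Riccati equation is solvable. \citet{aam} give sufficient conditions for any $N$ in discrete time, when the mean is observed at every step without delay. When the mean is never observed, \citet{wzfl} construct exact equilibria from local information. Other information patterns have been studied in general LQG games. \citet{basar} proves, under certain conditions, uniqueness for two players who share observations with a one-step delay. \citet{gnlb} compute equilibria from common information when beliefs do not depend on strategies. In continuous time, \citet{bab} represents beliefs about primitive shocks and shows that any fixed point of a system of impulse responses is a Nash equilibrium.

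The work closest to ours is \citet{rmb}, which extends the zero-delay model of \citet{rpartial}. There the mean is sampled every $\Delta t$ and delivered $\Delta t$ later. Their Theorem~1 rests on three assumptions. First, agents ignore their own state when predicting the mean, so as to avoid an infinite regress of beliefs. Second, the resulting predictor is a sufficient statistic. Third, the limiting Riccati equation is solvable. Best responses are computed with the predictor treated as an exogenous signal, and $\varepsilon$-Nash bounds without the first assumption are left open.

In this paper, we solve the same game under the third assumption alone. Agents use all their information and account for their influence on the samples. This requires a prior, and we take the initial states to be independent with known means.

\medskip\noindent\textbf{Contributions.} For scalar states, independent initial states and samples delivered in order, we obtain the following.
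\begin{enumerate}
\item[(i)] \emph{Existence of an exact Nash equilibrium.} If the limiting Riccati equation is solvable, an affine equilibrium exists for every $N\ge2$ and for arbitrary sampling times and delays (Theorem~\ref{th:main}(a)). No smallness of the coupling or largeness of $N$ is needed.
\item[(ii)] \emph{Uniqueness.} If in addition the noise is nondegenerate, all equilibria of linear growth, nonlinear and asymmetric ones included, have the same play in three cases: two agents, no delay, or disclosure of individual states. For other $N$ and delays we prove this among symmetric affine equilibria, with i.i.d.\ Gaussian initial states (Theorem~\ref{th:main}(b)).
\item[(iii)] \emph{Sharpness.} If the Riccati solution escapes at a positive time and the noise is nondegenerate, then for every large $N$ existence fails for some schedule (Theorem~\ref{th:sharp}).
\item[(iv)] \emph{Performance analysis.} Under the Riccati condition, a correct initial guess and bounded second moments, the strategies of \citet{rmb} are $O(N^{-2})$-Nash, uniformly in the schedule. For a fixed schedule with nonzero noise and coupling, this order is exact (Theorem~\ref{th:perf}).
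\end{enumerate}

Several tools are borrowed. Splitting the state by the information available about each disturbance comes from team theory \citep{lamp}. The coordinates ``mean and deviation from the mean'' are those of \citet{aam}. The uniqueness proof uses conditional independence in the manner of \citet{mah} and monotonicity in the manner of \citet{rosen}. What we add is a closed Riccati system for the delayed game, an entrywise maximum principle that solves it globally, and the induction that turns the same bound into uniqueness.

Section~2 defines the game. Sections~3 and~4 derive and solve the dynamic programming (DP) equations. Section~5 evaluates the earlier strategies, and Section~6 concludes. The proofs of uniqueness and sharpness are in the appendices.

\section{Definition of the Game}
There are $N\ge2$ agents with scalar dynamics and costs
\begin{align}
dx_i&=(ax_i+bu_i)\,dt+\sigma\,dw_i,\label{dyn}\\
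J_i&=\E\Big[\int_0^T\big(q(x_i-\Gamma\bar x)^2+ru_i^2\big)dt+h\big(x_i(T)-\Gamma\bar x(T)\big)^2\Big].\label{cost}
\end{align}
A bar denotes the average over agents. Here $a,\Gamma\in\mathbb R$, $b\ne0$, $q,r>0$ and $h,\sigma\ge0$. The standard Wiener processes $w_i$ and the initial states are mutually independent. The initial states have finite variances and known means $m_i$, and need not be Gaussian. We write
\[
\omega_i=(x_i(0),w_i),\qquad \beta=b^2/r,\qquad \theta=1/N,\qquad \gamma=1-\Gamma/N .
\]

A \emph{schedule} consists of sampling times $0=t_0<\dots<t_n<T$ and delivery times $d_0\le\dots\le d_n$ with $d_l\in[t_l,\infty]$. Set $t_{n+1}=T$, $d_{-1}=0$ and $d_{n+1}=\infty$. The index $l$ is \emph{delivered} at time $t$ if $d_l\le t$, and \emph{pending} otherwise. Let $k(t)=k$ for $t\in[t_{k-1},t_k)$. The model of \citet{rmb} is the case $t_l=l\Delta t$, $d_l=(l+1)\Delta t$.

In the \emph{aggregate game}, which is our main object, sample $l$ is $\bar x(t_l)$. In the \emph{disclosed game}, it is the whole vector $x(t_l)=(x_1(t_l),\dots,x_N(t_l))$.

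\section{Innovation-Driven DP Equations}
\begin{definition}
A \emph{strategy} is a Borel map $u_i(t)=f_i(t,\omega_i,y)$, where $y$ is the list of samples. It is square integrable in $t$ for each $(\omega_i,y)$, and it depends only on $x_i(0)$, on $w_i$ up to time $t$, and on the samples delivered at $t$. These data generate the $\sigma$-field $\F^i_t$. The strategy has \emph{linear growth} if
\[
|f_i(t,\omega_i,y)|\le C\big(1+|x_i(0)|+\sup\nolimits_{s\le t}|w_i(s)|+|y|\big).
\]
A profile $f$ is a \emph{Nash equilibrium} if, for every $i$, $J_i(f)<\infty$ and $J_i(f)\le J_i(\tilde f_i,f_{-i})$ for all strategies $\tilde f_i$.
\end{definition}

Controls on $[0,t_k)$ use only samples $0,\dots,k-1$. Hence every profile has a unique \emph{play} $(x,u)$, constructed interval by interval. A feedback law on the agent's own path and the delivered samples is a strategy whenever it makes \eqref{dyn} strongly solvable, with square-integrable control, for given sample values. When one agent deviates, the others keep their maps $f_j$, so they react to the altered samples.

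Let $p$ and $\alpha$ be the Riccati solutions of \citet{rmb}, which are determined by
\begin{equation}\label{palpha}
\begin{aligned}
-\dot p&=q+2ap-\beta p^2,& p(T)&=h,\\
-\tfrac{d}{dt}(p+\alpha)&=q(1-\Gamma)+2a(p+\alpha)-\beta(p+\alpha)^2,&(p+\alpha)(T)&=h(1-\Gamma).
\end{aligned}
\end{equation}

\begin{assumption}\label{as}
The function $\alpha$ exists on $[0,T]$.
\end{assumption}

This is Assumption~3 of \citet{rmb}. It holds for every $T$ when $\Gamma\le1$, since both equations in \eqref{palpha} then have nonnegative weights.

\subsection{Layers of the state}
We split each state into layers $x_i^l$, $l=-1,\dots,n+1$. Layer $-1$ carries the prior mean, layer $0$ the centered initial state, and layer $l\ge1$ the noise received on $[t_{l-1},t_l)$.

Let $\A=\{-1,\dots,n+1\}\times\{0,1\}$, with elements written $l0$ and $l1$. A \emph{gain} is a bounded measurable $g:[0,T]\to\mathbb R^{\A}$ such that $g_{l0}(t)=g_{l1}(t)$ whenever $l$ is pending at $t$. Given a gain, consider
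\begin{equation}\label{layer}
dx_i^l=\Big[ax_i^l-\beta\big(g_{l0}(x_i^l-\bar x^l)+g_{l1}\bar x^l\big)\Big]dt+\mathbf 1_{\{l=k(t)\}}\,\sigma\,dw_i,
\end{equation}
with $x_i^{-1}(0)=m_i$, $x_i^0(0)=x_i(0)-m_i$, and $x_i^l(0)=0$ for $l\ge1$. Define $z_i,c\in\mathbb R^{\A}$ by
\[
z_{i,l0}=x_i^l-\bar x^l,\qquad z_{i,l1}=\bar x^l,\qquad c_{l0}=1,\qquad c_{l1}=1-\Gamma .
\]
Then $x_i=\sum_lx_i^l$ satisfies $x_i-\Gamma\bar x=c^\top z_i$, and it solves \eqref{dyn} with
\begin{equation}\label{law}
u_i=-\frac br\,g^\top z_i .
\end{equation}

This control is implementable in the aggregate game. Layers above $l$ vanish at $t_l$, and layer $l$ receives no noise after $t_l$. So for $0\le l\le n$,
\begin{equation}\label{innov}
\bar x^l(t_l)=\bar x(t_l)-\sum_{l'<l}\bar x^{l'}(t_l),\qquad
\frac{d\bar x^l}{dt}=(a-\beta g_{l1})\bar x^l\quad(t\ge t_l).
\end{equation}
The second equation also holds for $l=-1$, starting from $\bar m$ at time $0$. Since samples arrive in order, \eqref{innov} gives $\bar x^l$ as soon as $l$ is delivered. While $l$ is pending, $\bar x^l$ cancels from \eqref{layer} and \eqref{law}.

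\begin{definition}
In the profile $f^g$, each agent computes the delivered means from \eqref{innov}, integrates its own equations \eqref{layer}, and applies \eqref{law}.
\end{definition}

These strategies are affine and have linear growth. They are also feedback laws on the agent's own path and the samples, because the only layer driven by noise at time $t$ equals $x_i-\sum_{l<k(t)}x_i^l$.

\subsection{The cost of a deviation}
Given a gain $g$, let the symmetric matrix $P=(P_{\mu\nu})_{\mu,\nu\in\A}$ solve
\begin{equation}\label{lyap}
-\dot P=DP+PD+q\,cc^\top+\beta\,gg^\top,\qquad P(T)=h\,cc^\top,\qquad D=aI-\beta\operatorname{diag}(g).
\end{equation}
Let $e_\mu$ be the unit vectors of $\mathbb R^{\A}$. A unit increase of $x_i^l$ alone changes $z_i$ by
\[
\eta_l=(1-\theta)e_{l0}+\theta e_{l1},\qquad\text{and}\quad c^\top\eta_l=\gamma .
\]
For $\mu\in\{l0,l1\}$ put
\begin{equation}\label{G}
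G_\mu(t,P)=\begin{cases}e_\mu^\top P\eta_{k(t)}&\text{if $l$ is delivered at $t$},\\[2pt]
\eta_l^\top P\eta_{k(t)}&\text{if $l$ is pending at $t$}.\end{cases}
\end{equation}
For pending $l$, the entries $l0$ and $l1$ of $P\eta_{k(t)}-G$ are $-\theta\kappa_l$ and $(1-\theta)\kappa_l$, where $\kappa_l=(e_{l1}-e_{l0})^\top P\eta_{k(t)}$. Therefore
\begin{equation}\label{resid}
\big(P\eta_{k(t)}-G(t,P)\big)^\top z_i=\theta\sum_{l\text{ pending}}\kappa_l\sum_{j\ne i}x_j^l .
\end{equation}

\begin{lemma}\label{lem:cost}
Let $g$ be a gain and let $P$ solve \eqref{lyap}. Then, with $k=k(t)$,
\begin{equation}\label{value}
J_i(f^g)=\E\big[z_i(0)^\top P(0)z_i(0)\big]+\sigma^2\int_0^T\big[(1-\theta)P_{k0,k0}+\theta P_{k1,k1}\big]dt .
\end{equation}
Suppose agent $i$ deviates from $f^g$ to any strategy of the disclosed game whose control satisfies $\E\int_0^Tu_i^2dt<\infty$. Define layers by \eqref{layer}, with $\sigma\,dw_i$ replaced by $\sigma\,dw_i+bv\,dt$ for agent $i$ only, where $v=u_i+\frac brg^\top z_i$. Then
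\begin{equation}\label{identity}
J_i=J_i(f^g)+\E\int_0^T\Big[rv^2+2bv\,\big(G(t,P)-g\big)^\top z_i\Big]dt .
\end{equation}
\end{lemma}

\begin{proof}
Given the process $u_i$, the modified layer equations are linear and have a unique square-integrable solution. The sum of the layers of agent $i$ solves \eqref{dyn} with control $u_i$. The extra input enters only the current layer, so \eqref{innov} still holds, with $\bar x$ read as $\sum_l\bar x^l$. By induction over the sampling intervals, the means that the other agents compute from the samples are these $\bar x^l$, and $\sum_lx_j^l$ is the actual state of each agent $j$.

We have $dz_i=(Dz_i+bv\,\eta_{k(t)})dt+dM$. The only nonzero components of $dM$ are $\sigma(dw_i-d\bar w)$ at $k0$ and $\sigma\,d\bar w$ at $k1$. They are uncorrelated, with variances $\sigma^2(1-\theta)dt$ and $\sigma^2\theta\,dt$. Also
\[
ru_i^2=\beta(g^\top z_i)^2-2bv\,g^\top z_i+rv^2 .
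\]
By It\^o's formula for $z_i^\top Pz_i$ and \eqref{lyap}, $J_i$ equals the right side of \eqref{value} plus
\[
\E\int_0^T\big[rv^2+2bv\,(P\eta_{k(t)}-g)^\top z_i\big]dt .
\]
Taking $v=0$ gives \eqref{value}. By \eqref{resid}, it remains to show that $\E[v(t)x_j^l(t)]=0$ for $j\ne i$ and $l$ pending at $t$.

The layers of agent $i$ are driven by $\omega_i$, $u_i$ and the delivered means. So $v(t)$ is a function of $\omega_i$ and of the samples delivered at $t$, all of which have index below $l$. If $l=0$, there are no such samples and $x_j^0(t)$ is a deterministic multiple of $x_j(0)-m_j$. If $l\ge1$, those samples are functions of the initial states and of the noises up to $t_{l-1}$, while $x_j^l(t)$ is a Wiener integral of $w_j$ over a subset of $[t_{l-1},t_l]$. In both cases $x_j^l(t)$ is centered and independent of $v(t)$.
\end{proof}

\section{DP Equation Analysis Over the Whole Horizon}
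\subsection{Global solvability}
By Lemma~\ref{lem:cost}, it suffices to find a gain with $g=G(t,P)$. Written entry by entry, \eqref{lyap} then becomes the Riccati system
\begin{equation}\label{ric}
\begin{aligned}
-\dot P_{\mu\nu}&=qc_\mu c_\nu+2aP_{\mu\nu}-\beta P_{\mu\nu}^2+\beta\,(P_{\mu\nu}-g_\mu)(P_{\mu\nu}-g_\nu),\\
g&=G(t,P),\qquad P_{\mu\nu}(T)=hc_\mu c_\nu .
\end{aligned}
\end{equation}
Every product $c_\mu c_\nu$ lies between $c_-=\min(0,1-\Gamma)$ and $c_+=\max(1,(1-\Gamma)^2)$. Let $\pi=0$ if $\Gamma\le1$, and $\pi=p+\alpha$ if $\Gamma>1$. In both cases
\begin{equation}\label{pi}
-\dot\pi=qc_-+2a\pi-\beta\pi^2,\qquad\pi(T)=hc_- .
\end{equation}
Let $\Pi$ solve the linear equation $-\dot\Pi=qc_++2(a-\beta\pi)\Pi+\beta\pi^2$ with $\Pi(T)=hc_+$.

\begin{proposition}\label{prop}
Let Assumption~\ref{as} hold. For every schedule and every value of the parameter $\theta\in[0,1]$, system \eqref{ric} has a unique solution on $[0,T]$, and
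\begin{equation}\label{bounds}
\pi(t)\le P_{\mu\nu}(t)\le\Pi(t)\qquad\text{for all }\mu,\nu\in\A .
\end{equation}
Moreover, the pair $(g_{l0}(t),g_{l1}(t))$ is the same for all $l$ delivered at $t$.
\end{proposition}

\begin{proof}
The right side of \eqref{ric} is polynomial in $P$ and piecewise constant in $t$. So there is a unique maximal solution backwards from $T$. It is symmetric because it solves \eqref{lyap}. It suffices to prove \eqref{bounds} on its interval of existence.

Let $\underline P(t)$ and $\overline P(t)$ be the smallest and largest entries of $P(t)$. They are locally Lipschitz, and almost everywhere each has the derivative of any entry attaining it. By \eqref{G}, every $g_\mu$ is a convex combination of entries of $P$, so $\underline P\le g_\mu\le\overline P$.

At a smallest entry, both factors of the last term in \eqref{ric} are nonpositive. Hence
\[
-\dot{\underline P}\ge qc_-+2a\underline P-\beta\underline P^2 .
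\]
By \eqref{pi}, the difference $y=\underline P-\pi$ satisfies $-\dot y\ge(2a-\beta(\underline P+\pi))y$ and $y(T)\ge0$. Thus $y\ge0$.

At a largest entry, both factors now lie in $[0,\overline P-\pi]$. Hence
\[
-\dot{\overline P}\le qc_++2a\overline P-\beta\overline P^2+\beta(\overline P-\pi)^2=qc_++2(a-\beta\pi)\overline P+\beta\pi^2,
\]
which gives $\overline P\le\Pi$.

Finally, let $l<l'$ be delivered at time $s$. Then $k(t)>l'$ for $t\ge s$. On $[s,T]$, system \eqref{ric} is therefore invariant under exchanging the labels $l$ and $l'$. By uniqueness so is $P$, and hence so is $g$.
\end{proof}

\subsection{The equilibrium}
From now on, unless stated otherwise, $P$ is the solution of \eqref{ric} with $\theta=1/N$. Put $g^*=G(t,P)$, which is a gain by \eqref{G}, and $f^*=f^{g^*}$. We can now state the main result.

\begin{theorem}\label{th:main}
In the model of Section~2, let Assumption~\ref{as} hold, let $N\ge2$, and fix any schedule.
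\begin{enumerate}
\item[(a)] The profile $f^*$, given by
\[
u_i^*=-\frac br\Big[\sum_{l\ \mathrm{delivered}}\big(g^*_{l0}(x_i^l-\bar x^l)+g^*_{l1}\bar x^l\big)+\sum_{l\ \mathrm{pending}}g^*_{l0}\,x_i^l\Big],
\]
is a Nash equilibrium of the aggregate game and of the disclosed game. Its cost is \eqref{value}, and its gains are bounded independently of $N$ and of the schedule.
\item[(b)] Let $\sigma>0$. A Nash equilibrium $f$ with linear growth has almost surely the same play as $f^*$ in each of the following cases:
\begin{enumerate}
\item[(b1)] the disclosed game;
\item[(b2)] the aggregate game with $d_l=t_l$ for $l=0,\dots,n$;
\item[(b3)] the aggregate game with $N=2$;
\item[(b4)] the aggregate game with i.i.d.\ Gaussian initial states, if all agents in $f$ use the same strategy and it is affine in $(\omega_i,y)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
A deviation with $\E\int_0^Tu_i^2dt=\infty$ has infinite cost. For any other deviation, in either game, \eqref{identity} gives
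\[
J_i=J_i(f^*)+r\,\E\int_0^Tv^2dt\ \ge\ J_i(f^*).
\]
The gains lie between $\pi$ and $\Pi$ by \eqref{bounds}. This proves (a). Part (b) is proved in Appendices~A and~B.
\end{proof}

\begin{remark}
Agents do hold different estimates of the mean in this equilibrium, since each knows its own pending layers. No regress of beliefs follows. Before delivery, the best estimate of another agent's layer is zero. After delivery, only the average of that layer matters, and everyone knows it.
\end{remark}

\begin{algo}[Computation of $f^*$]\leavevmode
\begin{enumerate}
\item[I.] \emph{Backward pass.} Solve \eqref{ric} and store $g^*$. The size of the system does not depend on $N$, and its solution does not depend on $\sigma$ or on the initial laws.
\item[II.] \emph{Forward pass.} At each delivery, obtain $\bar x^l$ from \eqref{innov}. Propagate the agent's past layers by \eqref{layer}, subtract them from $x_i$ to obtain the current layer, and apply \eqref{law}. By Proposition~\ref{prop}, delivered layers share their gains and can be propagated as one.
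\end{enumerate}
\end{algo}

\subsection{Sharpness of the Riccati condition}
Apart from the borderline case of an escape exactly at $t=0$, Assumption~\ref{as} is necessary for existence to hold for all $N$ and all schedules. The proof is in Appendix~C.

\begin{theorem}\label{th:sharp}
Let $\sigma>0$, and suppose that $\alpha$, solved backwards from $T$, escapes at a time $t_*\in(0,T)$. Then for every sufficiently large $N$ there is a schedule, with two samples and no delay, for which the aggregate game has no Nash equilibrium.
\end{theorem}

\section{Performance Evaluation}
Let Assumption~\ref{as} hold, and let $P^0$ and $g^0$ be the solution and gain of \eqref{ric} for $\theta=0$. Substitution shows that $P^0_{l0,l'0}=p$ for all $l,l'$, and that $P^0_{l1,l'0}=p+\alpha$ once $l$ is delivered. The profile $f^0=f^{g^0}$ is therefore
\[
u_i=-\frac br\,(p\,x_i+\alpha\,\hat x),\qquad \hat x=\sum_{l\text{ delivered}}\bar x^l .
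\]
Between deliveries, $d\hat x/dt=(a-\beta(p+\alpha))\hat x$.

Now take $t_l=l\Delta t$ and $d_l=t_l+\Delta t$. On $[t_l,d_l]$ the sum $Y=\sum_{l'\le l}\bar x^{l'}$ satisfies
\[
\dot Y=(a-\beta p)Y-\beta\alpha\hat x,\qquad Y(t_l)=\bar x(t_l),\qquad \hat x(d_l)=Y(d_l).
\]
This is the virtual measurement update of \citet{rmb}. So $f^0$ is the profile of their Theorem~1, with initial guess $\bar m$. Their choice of $0$ corresponds to $\bar m=0$.

Let $\varepsilon_i=J_i(f^0)-\inf_{f_i}J_i(f_i,f^0_{-i})$, where the infimum is over strategies of the aggregate game.

\begin{theorem}\label{th:perf}
Let Assumption~\ref{as} hold, and let $\E x_j(0)^2\le K$ for all $j$. There are constants $C_0,C_1>0$, independent of $N$ and of the schedule, such that $|g^*_\mu(t)-g^0_\mu(t)|\le C_1/N$ for all $\mu$ and $t$, and
\[
C_0\,\sigma^2(T-t_n)^4\,\frac{\Gamma^2}{N^2}\Big(2-\frac\Gamma N\Big)^2\ \le\ \varepsilon_i\ \le\ \frac{C_1}{N^2}.
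\]
\end{theorem}

\begin{proof}
Below, $C$ denotes positive constants independent of $N$ and of the schedule.

\emph{Gains.} On the set \eqref{bounds}, the map $G$ and the right side of \eqref{ric} are Lipschitz in $(P,\theta)$ for the entrywise maximum norm. The Lipschitz constant does not depend on the schedule, because each $G_\mu$ is a convex combination of at most four entries. Gronwall's inequality gives the first claim.

\emph{Upper bound.} Equation \eqref{lyap} does not involve $\theta$, so Lemma~\ref{lem:cost} applies to the pair $(g^0,P^0)$. The entries of $\rho=G(t,P^0)-g^0$, with $G$ evaluated at $\theta=1/N$, are at most $C/N$ in absolute value.

Write $z_i$ by variation of constants. Its transition matrix is diagonal and bounded. At most four coordinates of $z_i(0)$ are nonzero, and only two coordinates receive an input at any time. The It\^o isometry and the Cauchy--Schwarz inequality give
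\[
\E(\rho^\top z_i(t))^2\le CN^{-2}(1+\|v\|)^2,\qquad\|v\|^2=\E\int_0^Tv^2dt .
\]
By \eqref{identity}, any deviation of finite cost satisfies
\[
J_i-J_i(f^0)\ge r\|v\|^2-\frac CN\|v\|(1+\|v\|).
\]
For $N\ge2C/r$ the right side is at least $-C^2/(2rN^2)$. For smaller $N$, use $\varepsilon_i\le J_i(f^0)$, which is uniformly bounded by \eqref{value} and \eqref{bounds}.

\emph{Lower bound.} Let agent $i$ change only the gain applied to its last layer $\xi=x_i^{n+1}$ on $[t_n,T]$. No sample is affected. The layer $\xi$ is centered and independent of all other layers of all agents. So $J_i$ equals a constant plus the cost of a scalar regulator with state $\xi$ and weights $\gamma^2q$, $r$, $\gamma^2h$.

Let $\tilde p$ be the Riccati solution of this regulator. It is bounded uniformly in $N$. By completion of squares, replacing $p$ by $\tilde p$ saves
\[
\beta\int_{t_n}^T(p-\tilde p)^2\,\E\xi^2\,dt,
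\]
where $\xi$ is the layer under $f^0$. We have $\E\xi(t)^2\ge\sigma^2(t-t_n)/C$. Moreover,
\[
-\tfrac{d}{dt}(p-\tilde p)=q(1-\gamma^2)+\big(2a-\beta(p+\tilde p)\big)(p-\tilde p),\qquad(p-\tilde p)(T)=h(1-\gamma^2),
\]
so $|p-\tilde p|\ge|1-\gamma^2|(T-t)/C$. Integrating, and using $1-\gamma^2=(\Gamma/N)(2-\Gamma/N)$, completes the proof.
\end{proof}

\begin{remark}
The last deviation is a linear feedback on the agent's own path and the delivered samples, so it belongs to the admissible class of \citet{rmb}. Thus, for $\sigma>0$ and $\Gamma\notin\{0,2N\}$, their profile is not an exact equilibrium for the true costs \eqref{cost}. Their first assumption cannot be removed without changing the strategies.
\end{remark}

\section{Conclusion}
In the scalar aggregative LQG game with independent initial states and samples delivered in order, the mean field Riccati condition yields an exact Nash equilibrium for every population size. Agents need not discard private information. Two questions remain open. For $N\ge3$ with positive delays, we have not excluded additional nonlinear or asymmetric equilibria of the aggregate game. Also, the maximum principle of Proposition~\ref{prop} relies on scalar states, and we make no claim for vector states.

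\section*{Appendices}
\subsection*{A. Two lemmas on plays}
We use two standard facts. Let $W$ be a Wiener process for some filtration, and let $\varphi$ be progressively measurable with $\int_0^T\varphi^2dt<\infty$ almost surely.
\begin{enumerate}
\item[(F1)] The law of $W+\int_0^\cdot\varphi\,dt$ is absolutely continuous with respect to Wiener measure \citep[Theorem~7.4]{ls}.
\item[(F2)] If $\varphi$ is a progressive functional of $W$ with $|\varphi(t)|\le C(1+\sup_{s\le t}|W(s)|)$, the two laws are equivalent. This follows from Girsanov's theorem and Bene\v s's criterion \citep[Corollary~3.5.16]{ks}.
\end{enumerate}

\begin{lemma}\label{lem:equiv}
Let $\sigma>0$ and let $f$ be a Nash equilibrium with linear growth, in either game. Any profile $f'$ of that game with almost surely the same play is also a Nash equilibrium.
\end{lemma}

\begin{proof}
Fix $i$. Given $\omega_{-i}$ and a continuous path $x_i$, the strategies $f_{-i}$ determine the other agents' paths interval by interval. So do the strategies $f'_{-i}$. Let $B$ be the Borel set of pairs $(x_i,\omega_{-i})$ for which the two results differ. Let $Q$ be the law of $(x_i,\omega_{-i})$ when $u_i=0$.

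Freeze $x_i(0)$ and $\omega_{-i}$. Under any profile, $x_i$ is the same fixed function of $w_i+\frac b\sigma\int_0^\cdot u_i\,dt$. By (F1), the law of $(x_i,\omega_{-i})$ is absolutely continuous with respect to $Q$. Under $f$, induction over the samples shows that $u_i$ is a functional of $w_i$ with linear growth. By (F2), the law under $f$ is equivalent to $Q$.

The set $B$ is null under $f$, hence under $Q$, hence under every profile. For any $\tilde f_i$, the profiles $(\tilde f_i,f'_{-i})$ and $(\tilde f_i,f_{-i})$ therefore produce almost surely the same states and the same $u_i$. Thus $J_i(\tilde f_i,f'_{-i})\ge J_i(f)=J_i(f')$.
\end{proof}

Given a square-integrable play $x$, let $\C_l=\sigma(x(t_0),\dots,x(t_l))$, with $\C_{-1}$ trivial. Put $\E_l=\E[\,\cdot\mid\C_l]$, $\Delta_{-1}=\E$, and $\Delta_l=\E_l-\E_{l-1}$ for $l\ge0$.

\begin{lemma}\label{lem:indep}
Consider a square-integrable play of the disclosed game. Let $0\le k\le n$, $l\le k$, and $\xi^l=\Delta_lx(t_k)$.
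\begin{enumerate}
\item[(i)] $\xi_i^l$ is a Borel function of $x_i(t_0),\dots,x_i(t_l)$ and of the samples of index at most $l$ that are delivered at $t_k$.
\item[(ii)] If $j\ne i$ and $l$ is pending at $t\ge t_k$, then $\E[\xi_j^l\mid\F^i_t]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $\omega_1,\dots,\omega_N$ are conditionally independent given each $\C_l$. This is clear for $l=-1$. Given $\C_{l-1}$, each $x_j(t_l)$ is a function of $\omega_j$ alone. Conditioning independent variables on one function of each preserves their independence, so the claim follows by induction.

Let $l_*$ be the last index delivered at $t_k$. For $l\le l_*$, (i) holds because $\xi^l$ is $\C_l$-measurable. Given $\C_{l_*}$, the vector $(x_j(t_0),\dots,x_j(t_k))$ is a function of $\omega_j$, so these vectors are conditionally independent across $j$. Hence, for $l_*\le l\le k$,
\[
\E_lx_i(t_k)=\E\big[x_i(t_k)\mid\C_{l_*},\,x_i(t_0),\dots,x_i(t_l)\big],
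\]
which proves (i).

In (ii), $\xi_j^l$ is measurable for $\C_{l-1}\vee\sigma(\omega_j)$ by (i), and $\F^i_t\subset\C_{l-1}\vee\sigma(\omega_i)$. Conditional independence gives $\E[\xi_j^l\mid\C_{l-1}\vee\sigma(\omega_i)]=\E_{l-1}\xi_j^l=0$.
\end{proof}

\subsection*{B. Proof of uniqueness in Theorem~\ref{th:main}}
We first treat cases (b1) and (b2) together. Let $(x,u)$ be the play of $f$. It is square integrable because all costs are finite. The operators $\E_l$ and $\Delta_l$ always refer to this play.

\medskip\noindent\emph{Restarts.} For $0\le k\le n$, the \emph{restart at $t_k$} is the solution of \eqref{layer} on $[t_k,T]$ with $g=g^*$ and
\[
x^l(t_k)=\Delta_lx(t_k)\quad(l\le k),\qquad x^l(t_k)=0\quad(l>k).
\]
There is a profile $f^{(k)}$ that agrees with $f$ before $t_k$ and then applies \eqref{law} to this restart.

In case (b1), fix the Borel functions of Lemma~\ref{lem:indep}(i) for $l<k$. They give agent $i$ the values $x_i^l(t_k)$, and they give $\bar x^l(t_k)$ once $l$ is delivered. The agent sets $x_i^k(t_k)=x_i(t_k)-\sum_{l<k}x_i^l(t_k)$ and obtains $\bar x^l$ for $l\ge k$ from \eqref{innov}. In case (b2), all $l\le k$ are delivered at $t_k$ and share the same gains. Only the sum of these layers matters, and the agent knows $x_i(t_k)$ and $\bar x(t_k)$.

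Put $f^{(n+1)}=f$. We show by backward induction that every $f^{(k)}$ has almost surely the play of $f$. This suffices, since $f^{(0)}$ has the play of $f^*$.

Assume the claim for some $k\in\{1,\dots,n+1\}$, and let $I=[t_{k-1},t_k)$. Let $(x',u')$ be the play of $f^{(k-1)}$, with layers $x'^{\,l}$ and vectors $z_i'$. Samples $0,\dots,k-1$ are the same in both plays. Hence $v_i=u_i-u_i'$ and $\delta_i=x_i-x_i'$ are $\F^i_t$-adapted on $I$, and
\[
\dot\delta_i=a\delta_i+bv_i,\qquad\delta_i(t_{k-1})=0 .
\]

Define $S_l=\Delta_l$ for $l<k$, $S_k=\mathrm{Id}-\E_{k-1}$, and $S_l=0$ for $l>k$. These are mutually orthogonal projections of $L^2$ that sum to the identity. For a square-integrable random vector $y\in\mathbb R^N$, let $Z_i(y)\in\mathbb R^{\A}$ have entries $S_l(y_i-\bar y)$ at $l0$ and $S_l\bar y$ at $l1$. With $\delta$ and $v$ fixed, consider the linear functional
\[
L_i(X,U)=\E\Big[\int_I\big(q\gamma(X_i-\Gamma\bar X)\delta_i+rU_iv_i\big)dt+\delta_i(t_k)\,\eta_k^\top P(t_k)Z_i(X(t_k))\Big].
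\]

\medskip\noindent\emph{Step 1: $L_i(x,u)=0$.} By Lemma~\ref{lem:equiv}, $f^{(k)}$ is a Nash equilibrium. Let agent $i$ add $\epsilon v_i$ to its control on $I$, and then follow the restart rule from its actual state. The other agents' states up to $t_k$ do not change, and neither do samples $0,\dots,k-1$. So the only restart value that changes is $x_i^k(t_k)$, which increases by $\epsilon\delta_i(t_k)$.

By the It\^o computation of Lemma~\ref{lem:cost} with $v=0$, the cost incurred from $t_k$ on is a constant plus
\[
\E\big[\zeta^\top P(t_k)\zeta\big],\qquad\zeta=Z_i(x(t_k))+\epsilon\,\delta_i(t_k)\eta_k .
\]
For $k=n+1$ this holds because $P(T)=hcc^\top$. The total cost is quadratic in $\epsilon$, with derivative $2L_i(x,u)$ at $0$. This derivative must vanish.

\medskip\noindent\emph{Step 2: $L_i(x',u')=0$.} For $l<k$, the vector $x'^{\,l}(t_k)$ is a deterministic linear image of $\Delta_lx(t_{k-1})$. The vector $x'^{\,k}(t_k)$ is centered and independent of $\C_{k-1}$. Hence
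\begin{equation}\label{match}
S_lx'(t_k)=x'^{\,l}(t_k)\ \text{ for all }l,\qquad Z_i(x'(t_k))=z_i'(t_k).
\end{equation}
On $I$, put $\lambda_i=\eta_k^\top Pz_i'$ and $R_i=(P\eta_k-g^*)^\top z_i'$. Then $b\lambda_i=-ru_i'+bR_i$. Since $k$ is pending on $I$, we have $D\eta_k=(a-\beta g^*_{k0})\eta_k$ and $\eta_k^\top g^*=g^*_{k0}$. So \eqref{lyap} gives
\[
d\lambda_i=\big[-a\lambda_i-q\gamma(x_i'-\Gamma\bar x')+\beta g^*_{k0}R_i\big]dt+\eta_k^\top P\,dM .
\]
It\^o's formula for $\delta_i\lambda_i$ now yields
\[
L_i(x',u')=\E\int_I(bv_i+\beta g^*_{k0}\delta_i)R_i\,dt .
\]
By \eqref{resid}, $R_i(t)$ is a deterministic linear combination of the pending layers $x_j'^{\,l}(t)$ with $j\ne i$. Each has zero mean given $\F^i_t$, as follows.
\begin{itemize}
\item For $l>k$, the layer vanishes.
\item For $l=k$, it is a Wiener integral of $w_j$ over $[t_{k-1},t]$, independent of $\F^i_t$.
\item For $l<k$, which occurs only in case (b1), it is a deterministic multiple of $\Delta_lx_j(t_{k-1})$, and Lemma~\ref{lem:indep}(ii) applies.
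\end{itemize}
Thus $L_i(x',u')=0$.

\medskip\noindent\emph{Step 3: $\delta=0$.} Steps 1 and 2 give $\sum_iL_i(\delta,v)=0$. The numbers $\gamma$ and $\gamma(1-\Gamma)$ are convex combinations of products $c_\mu c_\nu$, so both are at least $c_-$. Hence
\[
\gamma\sum_i(\delta_i-\Gamma\bar\delta)\delta_i=\gamma\sum_i(\delta_i-\bar\delta)^2+\gamma(1-\Gamma)N\bar\delta^2\ge c_-\sum_i\delta_i^2 .
\]
At time $t_k$, orthogonality of the projections and the lower bound in \eqref{bounds} give
\[
\sum_i\E\big[\delta_i\,\eta_k^\top PZ_i(\delta)\big]=\sum_{\mu}(P\eta_k)_\mu\sum_i\E\,Z_{i,\mu}(\delta)^2\ge\pi(t_k)\sum_i\E\,\delta_i^2 .
\]
Completing the square with \eqref{pi}, and using $\delta_i(t_{k-1})=0$, we obtain
\[
0\ge\sum_i\E\Big[\int_I(qc_-\delta_i^2+rv_i^2)dt+\pi(t_k)\delta_i(t_k)^2\Big]
=r\sum_i\E\int_I\Big(v_i+\frac br\pi\delta_i\Big)^2dt .
\]
Therefore $\dot\delta_i=(a-\beta\pi)\delta_i$, and so $\delta_i=0$ and $v_i=0$ on $I$.

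The two plays thus agree up to $t_k$. If $k\le n$, then \eqref{match} gives $x'^{\,l}(t_k)=S_lx(t_k)=\Delta_lx(t_k)$ for $l\le k$. The restart at $t_{k-1}$ therefore continues as the restart at $t_k$, which is the play of $f$ by the induction hypothesis. This proves (b1) and (b2).

\medskip
For the remaining cases it suffices, by (b1), to show that $f$ is also a Nash equilibrium of the disclosed game.

\medskip\noindent\emph{Case (b3).} Agent $i$ knows its own state and recovers the other's as $2\bar x(t_l)-x_i(t_l)$. Every deviation in the disclosed game is therefore available in the aggregate game.

\medskip\noindent\emph{Case (b4).} Fix $i$. Let $\tilde\omega$ be the average of the $\omega_j$ over $j\ne i$, and let $V=(\omega_j-\tilde\omega)_{j\ne i}$. As the $\omega_j$ are i.i.d.\ Gaussian, $V$ is independent of $(\omega_i,\tilde\omega)$.

Whatever agent $i$ does, the other paths have the form $x_j=\mathcal L(\omega_j)+\mathcal K(y)$. Here $\mathcal L$ is linear, $y$ is the list of aggregate samples, and neither map depends on $j$. The average of these paths is $\mathcal L(\tilde\omega)+\mathcal K(y)$. Hence the realized cost of any aggregate deviation is a function of $(\omega_i,\tilde\omega)$. Moreover,
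\[
x_j(t_l)=\frac{N\bar x(t_l)-x_i(t_l)}{N-1}+\mathcal L(V_j)(t_l).
\]
For each fixed value of $V$, a disclosed deviation is thus an aggregate deviation. By independence, its conditional cost given $V$ is at least $J_i(f)$. Taking expectations completes the proof.\qed

\subsection*{C. On the escape of $\alpha(t)$: proof of Theorem~\ref{th:sharp}}
Consider the linear system
\[
\dot X=aX-\beta Y,\qquad\dot Y=-aY-q\gamma(1-\Gamma)X,\qquad X(T)=1,\quad Y(T)=h\gamma(1-\Gamma).
\]
The functions $X$ and $Y$ never vanish together, so every zero of $X$ is simple. For $\gamma=1$, the ratio $Y/X$ solves the equation for $p+\alpha$ as long as $X\ne0$, and hence $X(t_*)=0$. A simple zero persists under small changes of $\gamma$. So for $\gamma=1-\Gamma/N$ with $N$ large, there is $\tau\in(0,T)$ with $X(\tau)=0$ and $Y(\tau)\ne0$.

Take $t_0=d_0=0$ and $t_1=d_1=\tau$, and suppose a Nash equilibrium exists. Let $\chi=\operatorname{sign}\bar x(\tau)$. Agent $i$ may add $-\epsilon\frac br\chi Y$ to its control on $[\tau,T]$. This shifts its state by $\epsilon\chi X$ and changes no sample. The derivative of its cost at $\epsilon=0$ must vanish. Averaging this condition over $i$ gives
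\[
\E\Big[\chi\Big(\int_\tau^T\big(q\gamma(1-\Gamma)X\bar x-bY\bar u\big)dt+Y(T)\bar x(T)\Big)\Big]=0 .
\]
Since
\[
d(Y\bar x)=\big(-q\gamma(1-\Gamma)X\bar x+bY\bar u\big)dt+\sigma Y\,d\bar w,
\]
the left side equals $Y(\tau)\,\E|\bar x(\tau)|$. Hence $\bar x(\tau)=0$ almost surely.

On the other hand, apply (F1) to the Wiener process $\sqrt N\,\bar w$, conditionally on $x(0)$. The conditional law of $\bar x(\tau)$ is then absolutely continuous with respect to its uncontrolled law, which is a nondegenerate Gaussian. This is a contradiction.\qed

\end{document}
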